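\documentclass[11pt]{article}
\usepackage{times,amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\law}{\mathrm{law}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1.}}
\title{Tracking Monotone Functions at All Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-shot streaming algorithm becomes correct at all times of a stream of length $m$ if one runs $O(\log m)$ copies of it. For the frequency moments $F_p$ with $p\le2$, far fewer copies suffice in the cash register model, by arguments tailored to particular sketches. We show that such a saving needs only monotonicity and linearity. Let $F$ be any monotone function of the frequency vector, with values in $\{0\}\cup[1,\mathrm{poly}(m)]$, that has an $\alpha$-approximate linear sketch of $s\ge\log m$ bits with an arbitrary estimator. For constants $\alpha\ge1$ and $\beta>1$, we track $F$ within a factor $\alpha^2\beta$ in the cash register model using $O(s\log s\,(\log\log m)^3)$ bits. For sketches of polylogarithmic size, the overhead thus drops from $\log m$ to $O((\log\log m)^4)$.

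We also prove three lower bounds against arbitrary tracking algorithms. They hold for specially constructed monotone functions on a universe of size $2^{O(s)}$, for $\log^3m\le s\le m^{1/3}$. An overhead of $\Omega(\log m)$ can be necessary if the one-shot algorithm is not linear, or if it is linear but a factor below $\alpha^2$ is required. An overhead of $\Omega(\log s)$ can be necessary even for an exact linear sketch of a Boolean function.
\end{abstract}

\section{Introduction}

A randomized streaming algorithm usually comes with a {\em one-shot} guarantee: its answer at any one fixed time is accurate with probability $2/3$. The {\em tracking} problem asks that, with probability $2/3$, all of its answers be accurate. On a stream of length $m$, the median of $O(\log m)$ independent copies achieves this by the union bound. Huang, Tai and Yi \cite{HTY} asked whether this factor can be reduced. For $F_p$ with $1<p\le2$ and constant accuracy, they showed that $O(\log\log m+\log n)$ copies suffice when items from $[n]$ are only inserted. They also showed that linear sketches cannot avoid the $\log m$ factor when deletions are allowed.

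Later work removed the $\log n$ term, first for $F_2$ \cite{BCIW,BPTree} and then for all $0<p\le2$ \cite{BDN}. See also \cite{CLN} for fast updates and \cite{Bla} for distinct elements. Each of these results studies a particular sketch and shows that its estimate moves slowly. The question itself makes sense for every monotone statistic, and trackers for such statistics are the input to the sketch switching method for adversarial robustness \cite{BJWY}. But the estimator of a general sketch need not be continuous in any sense, and its errors at different times may be independent. Nor can the failure probability simply be lowered for free, even for $F_2$ \cite{SWZ}. We know of no published general reduction that improves on the union bound. In this paper we give one, and we show where it has to stop.

We work in the {\em cash register model}. The stream is fixed in advance and consists of at most $m$ items from $[n]$. Let $x_t$ be the frequency vector of the first $t$ items. A function $F:\mathbb{Z}_{\ge0}^n\to\mathbb{R}_{\ge0}$ is {\em monotone} if $x\le x'$ coordinatewise implies $F(x)\le F(x')$. A number $y$ approximates $F(x)$ within a factor $\alpha$ if $y\le F(x)\le\alpha y$. Space means the number of bits kept between updates, and logarithms are to base 2.

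A {\em linear sketch of size $s$ and factor $\alpha$} has a random seed of at most $s$ bits. The seed selects an abelian group $G$ with $|G|\le2^s$, a homomorphism $A:\mathbb{Z}^n\to G$, and an estimator $E:G\to\mathbb{R}_{\ge0}$. For every $x\ge0$ with $\|x\|_1\le2m$, the value $E(Ax)$ must approximate $F(x)$ within a factor $\alpha$ with probability at least $2/3$. The usual sketches with bounded integer counters have this form, after reduction modulo a large integer.

\paragraph{Our results}
In Sections~\ref{sec:upper} and~\ref{sec:whole} we turn any linear sketch of a monotone function into a tracker. Suppose that the sketch has size $s\ge\log m$ and factor $\alpha$, that $F$ takes values in $\{0\}\cup[1,\mathrm{poly}(m)]$, and that $\alpha\ge1$ and $\beta>1$ are constants. Then the tracker has factor $\alpha^2\beta$ and uses
\[
O\Big(s\,\log s\,\log^3\Big(2+\frac{\log m}{\log s}\Big)\Big)
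\]
bits. Theorem~\ref{thm:main} gives the bound for all parameters. The overhead is $O((\log\log m)^4)$ when $s$ is polylogarithmic in $m$, and it is $o(\log m)$ whenever $s=m^{o(1)}$. The sketch is used as a black box. The function need not be a norm, subadditive or smooth. For instance, it may be a monotone Boolean property, which is then tracked exactly. For $F_p$ with $p\le 2$, the specialized bounds cited above remain better.

Sections~\ref{sec:game}--\ref{sec:linear} give lower bounds that hold for all tracking algorithms, linear or not. For every $s$ with $\log^3m\le s\le m^{1/3}$, we construct three monotone functions on a universe of size $2^{O(s)}$.
\begin{itemize}
\item A Boolean function has a non-linear one-shot algorithm with $O(s)$ bits, but tracking it takes $\Omega(s\log m)$ bits. So linearity cannot be dropped, and the union bound can be optimal even when the answer changes only once.
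\item For any $\alpha>1$, a function has a linear sketch of size $O(s)$ and factor $\alpha$, but tracking it within any factor below $\alpha^2$ takes $\Omega(s\log m)$ bits. So the exponent 2 is optimal.
\item A Boolean function has an exact linear sketch of size $O(s)$, but tracking it takes $\Omega(s\log s)$ bits. So the factor $\log s$ is needed.
\end{itemize}
In particular, for monotone Boolean functions with linear sketches whose size $s$ is in this range, the worst-case overhead of tracking is $o(\log m)$ if and only if $s=m^{o(1)}$.

\section{Tracking problem of monotone functions}\label{sec:upper}

\begin{theorem}\label{thm:main}
Let $F$ be monotone with values in $\{0\}\cup[1,R]$, and suppose it has a linear sketch of size $s\ge\log m$ and factor $\alpha\ge1$. Let $\beta>1$, $\lambda=2+\lceil\log_\beta R\rceil$ and $\sigma=s+\lambda$. Then in the cash register model there is an algorithm that, with probability at least $2/3$, approximates $F(x_t)$ within a factor $\alpha^2\beta$ for all $t$ simultaneously. It uses
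\[
O\Big((1+\log_\beta\alpha)\;s\,\log\sigma\,\log^3\Big(2+\frac{\log m}{\log\sigma}\Big)\Big)
\]
bits.
\end{theorem}

The idea is as follows. Suppose we want to be alerted when $F$ passes a threshold. By monotonicity, a true alarm survives the addition of extra items, while a false alarm has no reason to. So we store the sketches of a few random multisets of recent items, which we call noise. By linearity we can add many different combinations of them to the current sketch, and we accept an alarm only if every combination confirms it. Each layer of noise raises the density of false alarms to a power, so $O(\log\log m)$ layers remove them all. This repeated squaring comes from the analysis of linear hashing by Alon et al.\ \cite{ADMPT}; see also \cite{DD}. There the random shifts are uniform in a vector space. Here we have no control over their distribution, and we work with almost-periods, in the spirit of \cite{CS}.

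This section shows that the noise removes false alarms, and that it rarely increases $F$ by more than a factor $\alpha$. Section~\ref{sec:whole} shows how to renew the noise, and completes the proof.

We may increase $\sigma$ by a large absolute constant. Let $\ell\ge2$ be the least integer with $(\sigma/2)^{\ell^\ell}\ge2m$. Then $\ell=O(\log(2+\log m/\log\sigma))=O(\log\sigma)$. Set
\[
q=1400\ell,\quad \eta=\sigma^{-4},\quad Q=\sigma^{14},\quad w_j=\sigma^2Q^{j-1},\quad M=Q^\ell,\quad K=M^3,\quad\delta=K^{-8}.
\]
For a random variable $W$ in a finite abelian group $G$, and $g\in G$, define
\[
|g|_W=\|\law(W+g)-\law(W)\|_1 .
\]
Clearly $|-g|_W=|g|_W$ and $|g+g'|_W\le|g|_W+|g'|_W$. Adding an independent variable to $W$ can only decrease $|g|_W$, and can only increase the entropy $H(W)$. Our main technical lemma is the following.

\begin{lemma}\label{lem:amp}
Let $|G|\le2^{\sigma^2}$ and let $Y$ be a random variable in $G$. For $j\in[\ell]$, let $U_j$ be the difference of two independent sums of $w_j$ independent copies of $Y$. Let $u_{j,i}$, for $j\in[\ell]$ and $i\in[q]$, be independent, with $u_{j,i}$ distributed as $U_j$. Fix $B\subseteq G$ with $\Pr(U_\ell\in B)\le1/\sigma$, and a set $P$ of at most $2m$ elements $g$, each with $|g|_Y\le\eta$. Then with probability at least $1-\delta/2$, every $g\in P$ has indices $i_1,\dots,i_\ell$ with
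\[
g+u_{1,i_1}+\dots+u_{\ell,i_\ell}\notin B .
\]
\end{lemma}

We first establish two facts about $|\cdot|_W$.

\begin{lemma}\label{lem:ent}
If $U,U',W$ are independent and $U,U'$ have the same law, then
\[
\Ex\,|U-U'|_W^2\le8\,(H(U+W)-H(W)).
\]
In particular, $|g|_W^2\le16\,(H(\xi g+W)-H(W))$ for an independent fair bit $\xi$.
\end{lemma}
\begin{proof}
Let $\Delta(u)=\|\law(W+u)-\law(W+U)\|_1$. Pinsker's inequality gives $\Ex\Delta(U)^2\le2I(U;U+W)=2(H(U+W)-H(W))$. Now use $|u-u'|_W\le\Delta(u)+\Delta(u')$. For the second claim take $U=\xi g$, so that $U-U'=\pm g$ with probability at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:env}
Let $X=\{g:|g|_W\le\eps\}$. Let $V$ be the sum of $d\ge\log|G|$ independent copies of $W$ and of any further independent variable. Then there is a measure $\pi$ on $G$, of total mass at most $(1+\eps)^d$, such that $\law(V+g)\le\pi$ pointwise for every $g\in X$.
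\end{lemma}
\begin{proof}
Choose a maximal list $g_1,\dots,g_e\in X$ whose $2^e$ subset sums are distinct. Then $e\le d$. By maximality, every $g\in X$ is a combination of the $g_i$ with coefficients in $\{-1,0,1\}$. Let $\pi_i$ be the pointwise maximum of the laws of $W-g_i$, $W$ and $W+g_i$. Its mass is at most $1+\eps/2+\eps/2$. Write $\law(V)$ as a convolution and replace $e$ of the factors $\law(W)$ by $\pi_1,\dots,\pi_e$. The result is the required $\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Let $W_j$ be a sum of $Q^{j-1}$ independent copies of $Y$, and let $X_j=\{g:|g|_{W_j}\le j\eta\}$. Thus $P\subseteq X_1$. By Lemma~\ref{lem:env} there is a measure $\pi_j$ that dominates $\law(U_j+g)$ for all $g\in X_j$ and has mass at most $(1+\ell\eta)^{\sigma^2}\le1+1/\sigma$. Let $\pi_0$ be the uniform distribution on $P$.

Put $B_{\ell+1}=B$, and for $j=\ell,\dots,1$ define
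\[
B_j=\{g\in X_j:\ g+u_{j,i}\in B_{j+1}\text{ for at least }q/2\text{ indices }i\}.
\]
For $0\le j\le\ell$, let $p_j=\pi_j(B_{j+1})$ and $b_j=(2/\sigma)^{\ell^{\ell-j}}$. The measure $\pi_\ell$ dominates $\law(U_\ell)$ and has excess mass at most $1/\sigma$, so $p_\ell\le b_\ell$.

Condition on the layers above $j$, which determine $B_{j+1}$, and suppose that $p_j\le b_j$. Every $g$ then lies in $B_j$ with probability at most $2^qb_j^{q/2}$. Since $\pi_{j-1}$ has mass at most 2 and $b_{j-1}=b_j^\ell$, Markov's inequality gives
\[
\Pr(p_{j-1}\ge b_{j-1})\le2^{q+1}b_j^{\,q/2-\ell}\le2^{q+1}(2/\sigma)^{3q/8}\le\sigma^{-q/4}.
\]
So, except with probability $\ell\sigma^{-q/4}$, we have $p_0<b_0\le1/(2m)$. This means that $P\cap B_1=\emptyset$.

Next we show that each layer is mostly small relative to the next one. Let $S_t=Y_1+\dots+Y_t$ be a sum of independent copies of $Y$. The increments $H(S_{t+1})-H(S_t)=I(Y_1;S_{t+1})$ are non-increasing, by data processing (cf.\ \cite{KV}). Hence they are at most $\sigma^2/Q^j$ for $t\ge Q^j$. For $j<\ell$, Lemma~\ref{lem:ent} gives
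\[
\Ex\,|U_j|_{W_{j+1}}^2\le8w_j\sigma^2/Q^j=8\sigma^{-10},
\]
so $\Pr(|U_j|_{W_{j+1}}>\eta)\le1/\sigma$. Therefore, except with probability $\ell\,2^q\sigma^{-q/2}\le\ell\sigma^{-q/4}$, each $j<\ell$ has at least $q/2$ indices $i$ with $|u_{j,i}|_{W_{j+1}}\le\eta$. For these indices, $X_j+u_{j,i}\subseteq X_{j+1}$.

Downward induction on $j$ now shows the following: if $g\in X_j$ and all sums $g+u_{j,i_j}+\dots+u_{\ell,i_\ell}$ lie in $B$, then $g\in B_j$. Together with $P\cap B_1=\emptyset$, the case $j=1$ gives the conclusion. The total failure probability is at most $2\ell\sigma^{-350\ell}\le\sigma^{-336\ell}/2=\delta/2$.
\end{proof}

The noise repeats items of the stream, and this might itself make $F$ large. The next lemma shows that a small sketch makes this rare. It is the source of the second factor $\alpha$. Random sums are used in a similar way for norms in \cite{AKR}. Call a time interval $I=[a,b]$ {\em short} if $M(b-a)\le m$, and write
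\[
F^+(I)=F\big(x_b+M(x_b-x_a)\big).
\]

\begin{lemma}\label{lem:rep}
In any family of disjoint short intervals in $[0,\tau]$, at most $36sM^2$ have $F^+(I)>\alpha F(x_\tau)$.
\end{lemma}
\begin{proof}
List these intervals in order as $[a_i,b_i]$, and put $y_i=x_{b_i}-x_{a_i}$. Let $z_i=\sum_{j>i}\xi_jy_j$ with independent fair bits $\xi_j$. Since $x_{b_i}+z_i\le x_\tau$, the estimate for $x_{b_i}+z_i$ is at most $F(x_\tau)$ with probability at least $2/3$. By monotonicity, the estimate for $x_{b_i}+My_i+z_i$ exceeds $F(x_\tau)$ with probability at least $2/3$. Both vectors have $\ell_1$-norm at most $2m$.

For a fixed seed let $W_i=Az_i$. Averaging over the seed, we get $\Ex\,|MAy_i|_{W_i}\ge2/3$, and hence $\Ex\,|Ay_i|_{W_i}\ge2/(3M)$. By Lemma~\ref{lem:ent},
\[
\Ex\,[H(W_{i-1})-H(W_i)]\ge\frac1{36M^2}.
\]
The left sides sum to at most $s$.
\end{proof}

\section{Tracking over the whole stream}\label{sec:whole}

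The noise must be renewed whenever the stream moves in a new direction. The renewal times depend on the sketch, so we cannot treat them as fixed. We solve this by letting two independent copies take turns.

Let $L=\lfloor\log m\rfloor+2\le\sigma$. Time runs over $0,\dots,2^{L-1}-1$, and $x_t$ stays constant after the stream ends. A {\em block} is a dyadic interval of times, so there are $L$ block lengths.

A {\em probe} on a block $I_0$ is a randomized procedure that can be launched at the first time of any block $I\subseteq I_0$. It may {\em ring} at some time in $I$, which ends that launch. It may keep data in the background. We require that its random string determine its behavior on every block, regardless of where else it is launched.

The {\em relay} of a probe uses two independent copies of it, and starts by launching the first copy on $I_0$. When the running copy rings at time $t$, the other copy is launched on $\{t\}$. If that copy rings too, the relay {\em stops}. Otherwise it takes over, and until it rings it is launched in turn on the maximal blocks that partition the part of $I_0$ after $t$. Thus a ring at time $t$ determines at most $L$ {\em successor} blocks, including $\{t\}$.

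\begin{lemma}\label{lem:relay}
Suppose the random string of a probe marks some blocks as {\em faulty}, each with probability at most $\eps$. Suppose that for every random string, at most $K$ blocks ring without being faulty. Then with probability at least $1-K^2\eps$, the relay never launches a copy on a block that is faulty for that copy. In this case there are at most $2K$ rings.
\end{lemma}
\begin{proof}
For one copy, consider all non-faulty blocks on which it would ring, whether or not it is launched there. They have at most $KL$ successors in total, and this set is independent of the other copy. Hence, with probability at least $1-(2KL+1)\eps$, neither of the two successor sets contains a block that is faulty for the opposite copy, and $I_0$ is not faulty for the first copy. By induction, no launch is faulty. Each copy is launched on each block at most once, which bounds the number of rings.
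\end{proof}

We say that the relay {\em fires} when it stops or when it has seen more than $2K$ rings.

\begin{lemma}\label{lem:fire}
(i) Fix $t\in I_0$. Suppose that on each block containing $t$, the probe rings by time $t$ with probability at least $1-\eps$. Then the relay fires by time $t$ with probability at least $1-K^2\eps$.

(ii) Fix a time $\tau$. Suppose the random string marks at most $K$ blocks, none of them a singleton, as {\em exceptional}. Suppose that for each block, the probability that it is not exceptional and rings by time $\tau$ is at most $\eps$. Then the relay fires by time $\tau$ with probability at most $K^2\eps$.
\end{lemma}
\begin{proof}
For (i), with probability at least $1-2L\eps$, both copies ring by time $t$ on every block containing $t$. If the relay has not fired earlier, it then stops at time $t$. For (ii), suppress all rings after $\tau$, call a block faulty if it rings and is not exceptional, and apply Lemma~\ref{lem:relay}.
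\end{proof}

We use three nested relays. A {\em boosted sketch} $(A,E)$ consists of $O(\ell\log\sigma)$ independent copies of the given sketch, with the median as estimator, so that its error probability is at most $\delta_0=\delta/(2\sigma q^\ell)$. Its group has size $2^{O(s\ell\log\sigma)}\le2^{\sigma^2}$. Every boosted sketch maintains $Ax_t$ from the start of the stream.

\begin{lemma}\label{lem:guard}
For a short block $I$ and a threshold $\theta\ge0$, there is a procedure, called a {\em guard}, with the following properties.
\begin{enumerate}
\item[(i)] If $t\in I$ and $F(x_t)>\alpha\theta$, it fires by time $t$ with probability at least $1-K^2\delta$.
\item[(ii)] If $F^+(I)\le\theta$, it fires with probability at most $K^2\delta$.
\end{enumerate}
It uses two boosted sketches and $O(s\ell^3\log\sigma)$ further bits, which it starts to maintain at the first time of $I$.
\end{lemma}
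\begin{proof}
Let $I=[a,b]$. The guard is the relay of the following probe, which uses one boosted sketch. For a block $J\subseteq I$ and $c\in I$, let
\[
y_J(c)=\sum_{t\in J,\ t<c}(x_{t+1}-x_t),\qquad z_{j,i}(c)=\sum_{J\subseteq I}\xi_{J,j,i}\,y_J(c)\quad(j\in[\ell],\ i\in[q]).
\]
The coefficients $\xi_{J,j,i}$ are independent, with distribution $\mathrm{Binomial}(2w_j,1/2)$. Each time lies in at most $L$ blocks, and $2L\sum_jw_j\le M$. So for all values of the coefficients and indices,
\begin{equation}\label{eq:noise}
0\le z_{1,i_1}(c)+\dots+z_{\ell,i_\ell}(c)\le M(x_b-x_a).
\end{equation}
In the background, the probe maintains the $q\ell$ group elements $Az_{j,i}(t)$. For this it needs only the coefficients of the blocks containing the current time. When launched at time $c$, it stores a copy of these elements. It rings at time $t$ if
\[
E\big(Ax_t+Az_{1,i_1}(c)+\dots+Az_{\ell,i_\ell}(c)\big)>\theta\quad\text{for all }(i_1,\dots,i_\ell)\in[q]^\ell .
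\]
The group elements take $O(q\ell\cdot s\ell\log\sigma)$ bits, and the coefficients take $O(q\ell\cdot L\cdot\ell\log\sigma)$ bits. The counters of the relay are smaller. This gives the space bound.

If $F(x_t)>\alpha\theta$, then by \eqref{eq:noise} all $q^\ell$ vectors tested at time $t$ have value above $\alpha\theta$ and $\ell_1$-norm at most $2m$. So on any block containing $t$, the probe rings by time $t$ except with probability $q^\ell\delta_0\le\delta$. Lemma~\ref{lem:fire}(i) gives (i).

For (ii), fix $A$, take independent fair bits $\xi_J$, and let
\[
W_c=\sum_{J\subseteq I:\ \max J<c}\xi_J\,Ay_J(b).
\]
Call a block $[c,c']\subseteq I$ exceptional if $H(W_{c'})-H(W_c)>\eta^2/(16L^2)$. The entropy $H(W_c)$ is non-decreasing in $c$ and at most $\sigma^2$. So there are at most $16L^3\sigma^2/\eta^2\le K$ exceptional blocks, and none is a singleton.

Fix a block $[c,c']$, and let $Y=\sum_J\xi_JAy_J(c)$. This is $W_c$ plus an independent variable. For $t\in[c,c']$, the times $c,\dots,t-1$ split into at most $L$ blocks $J$, each of which occurs in $W_{c'}$ but not in $W_c$. If $[c,c']$ is not exceptional, Lemma~\ref{lem:ent} gives $|Ay_J(b)|_{W_c}\le\eta/L$ for each of them. In that case every element $g$ of
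\[
P=\{A(x_t-x_c):t\in[c,c']\}
\]
has $|g|_Y\le\eta$.

Let $\bar y=\sum_Jy_J(c)$. The element $Az_{j,i}(c)$ is distributed as a sum of $2w_j$ independent copies of $Y$, and $Y-A\bar y$ has the law of $-Y$. So $u_{j,i}=Az_{j,i}(c)-w_jA\bar y$ has the law of $U_j$ in Lemma~\ref{lem:amp}. Put
\[
x'=x_c+\sum_jw_j\bar y,\qquad B=\{g:E(Ax'+g)>\theta\}.
\]
The probe rings at time $t$ only if all sums $A(x_t-x_c)+\sum_ju_{j,i_j}$ lie in $B$.

The vector $x'+z_{\ell,1}(c)-w_\ell\bar y$ is independent of the sketch and lies between $0$ and $x_b+M(x_b-x_a)$. Its value is therefore at most $\theta$, so $\Pr(u_{\ell,1}\in B)\le\delta_0$. By Markov's inequality, $\Pr(U_\ell\in B\mid A,E)\le1/\sigma$ except with probability $\sigma\delta_0\le\delta/2$ over the sketch. By Lemma~\ref{lem:amp}, the probability that $[c,c']$ rings without being exceptional is at most $\delta$. Lemma~\ref{lem:fire}(ii) gives (ii).
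\end{proof}

\begin{lemma}\label{lem:det}
For any block $I_0$ and threshold $T\ge0$, there is a procedure, called a {\em detector}, with the following property. With probability at least $1-2K^4\delta$, it does not fire while $F(x_t)\le T$, and it has fired by every time $t\in I_0$ with $F(x_t)>\alpha^2T$. It uses four boosted sketches and $O(s\ell^3\log\sigma)$ further bits, which it starts to maintain at the first time of $I_0$.
\end{lemma}
\begin{proof}
The detector is the relay of the following probe. On a block that is not short, it rings at once. On a short block, it runs a guard with $\theta=\alpha T$ and rings when the guard fires. All guards of one copy use the same two boosted sketches, with fresh coefficients.

If there is a time in $I_0$ with $F(x_t)>\alpha^2T$, apply Lemmas~\ref{lem:guard}(i) and~\ref{lem:fire}(i) to the first one. The detector has fired by then, except with probability $K^4\delta$.

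If there is a time with $F(x_t)\le T$, let $\tau$ be the last one. Declare the following blocks exceptional:
\begin{itemize}
\item the blocks that are not short, of which there are at most $2ML$;
\item the non-singleton blocks containing $\tau$, of which there are at most $L$;
\item the short blocks $I\subseteq[0,\tau]$ with $F^+(I)>\alpha T$, of which there are at most $36LsM^2$ by Lemma~\ref{lem:rep}.
\end{itemize}
The total is at most $K$. No singleton is exceptional, because $F^+(\{t\})=F(x_t)$. By Lemma~\ref{lem:guard}(ii), every other block rings by time $\tau$ with probability at most $K^2\delta$. Now apply Lemma~\ref{lem:fire}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the $\lambda$ thresholds $0,1,\beta,\dots,\beta^{\lceil\log_\beta R\rceil}$. The tracker is the relay, on the whole time range, of the following probe, which owns four boosted sketches. When launched on a block $I$ at time $c$, it reads an estimate $y$ of $F(x_c)$ from one of them. Let $T^*$ be the least threshold that is at least $\min\{\alpha y,R\}$. The probe runs a detector on $I$ for $T^*$ and for every threshold in $[y,T^*]$. These $O(1+\log_\beta\alpha)$ detectors share the four sketches. The probe rings when the detector for $T^*$ fires. Until then it outputs $T/\beta$, where $T$ is the least of its thresholds whose detector has not fired.

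Call $I$ faulty if $y$ does not approximate $F(x_c)$ within a factor $\alpha$, or if the detector on $I$ for any of the $\lambda$ thresholds would violate Lemma~\ref{lem:det}. This has probability at most $3\lambda K^4\delta$.

Consider a non-faulty block. Whenever the probe outputs $T/\beta$, we have $F(x_t)\le\alpha^2T$. If $T>0$, the preceding threshold is either below $y$ or has a detector that fired, so $F(x_t)$ exceeds it. As $F$ has no values in $(0,1)$, this gives $F(x_t)\ge T/\beta$. So the outputs are correct. Moreover $F(x_c)\le T^*$, so the probe rings only if $F$ passes a threshold inside the block. This happens for at most $\lambda L\le K$ blocks, and never for a singleton.

By Lemma~\ref{lem:relay}, no launch is faulty, except with probability $3\lambda K^6\delta=3\lambda/K^2<1/3$. In that case the relay never stops, and it gives a correct output at every time. There are eight boosted sketches in all, and only one launch is active at any time. So the space is $O((1+\log_\beta\alpha)\,s\ell^3\log\sigma)$.
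\end{proof}

\section{The hidden deadline problem}\label{sec:game}

All our lower bounds use one family of streams. A stream presents tickets with increasing dates, and an alarm is due when the date reaches a secret deadline. Tickets are cheap to check, and no valid ticket has a date after the deadline. A one-shot algorithm therefore has to compare only the latest date with the deadline. A tracker has to make this comparison at every date, provided that the tickets do not reveal the deadline.

We hide the deadline using Raz's lower bound for learning parities \cite{Raz}. Bounded-storage cryptography was used for a different streaming separation in \cite{KMNS}. Our test for unequal dates and our two-step hybrid argument are modeled on the revocation scheme of \cite{LSW} and on dual system encryption \cite{Wat}. Algorithms in this section may be non-uniform and may read random bits for free. The following consequence of Raz's theorem is noted in \cite{Raz}. We derive it in Appendix~\ref{app}.

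\begin{lemma}\label{lem:raz}
There is a constant $\kappa>0$ with the following property. Let $u\in\Ftwo^k$ be uniform and $T\le2^{\kappa k}$. A one-pass algorithm with $k^2/25$ bits of memory has advantage $O(T2^{-\kappa k/2})$ in distinguishing $T$ samples $(a,\langle a,u\rangle)$, with independent uniform $a\in\Ftwo^k$, from $T$ independent uniform samples in $\Ftwo^k\times\Ftwo$.
\end{lemma}

Let $h$ be sufficiently large, $k\ge h^2$, $N=2^h$ and $r=3k$. We identify $\Ftwo^k$ with the field of order $2^k$. For a {\em date} $t\in\{0,\dots,N-1\}$, let $t^{(j)}$ consist of the $j$ leading bits of its $h$-bit expansion, padded with zeros to a field element. A {\em ticket} is a tuple $(t,y_1,\dots,y_h,v)$ with $y_j,v\in\Ftwo^k$. Its vector is $(\phi,v)$, where
\[
\phi=(\phi_0,\phi_1,\phi_1',\dots,\phi_h,\phi_h')=(1,\,y_1,\,t^{(1)}y_1,\,\dots,\,y_h,\,t^{(h)}y_h)\in\Ftwo^{1+2hk}.
\]
A {\em row} is an $\Ftwo$-linear form in $(\phi,v)$.

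Let $e$ be a date and let $u=(u_1,\dots,u_h)$ with $u_j\in\Ftwo^k$. Call $j$ {\em active} if the $j$-th bit of $e$ is 0. For active $j$, let $\bar e_j$ be $e^{(j)}$ with that bit changed to 1, and define the row
\[
c_j=\phi_0+\langle u_j,\ \phi_j'+\bar e_j\phi_j\rangle .
\]
For other $j$ put $c_j=0$. On a ticket, an active $c_j$ equals $1+\langle u_j,(t^{(j)}+\bar e_j)y_j\rangle$. Also, $t>e$ if and only if $t^{(j)}=\bar e_j$ for some active $j$.

A {\em lock} consists of a {\em deadline} $e$, a tuple $u$, rows $\rho_1,\dots,\rho_r$, and bits $\gamma_{ij}$ such that
\begin{equation}\label{eq:lock}
\sum_i\gamma_{ij}\rho_i=c_j\qquad\text{for all }j\in[h].
\end{equation}
A ticket is {\em valid} if all the $\rho_i$ vanish on it. By \eqref{eq:lock}, {\em every valid ticket has date at most $e$.}

A {\em random instance} is generated as follows. Choose $e$, $u$ and a linear map $\Lambda:\Ftwo^{1+2hk}\to\Ftwo^k$ uniformly. For $i\in[r]$ choose $a_i\in\Ftwo^k$ and $b_i\in\Ftwo^h$ uniformly, and set
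\[
\rho_i=\langle a_i,\ v+\Lambda\phi\rangle+\sum_jb_{ij}c_j .
\]
For each date $t=0,\dots,e$ generate a ticket, by choosing each $y_j$ uniformly subject to $c_j=0$ and setting $v=\Lambda\phi$. This is possible when all $u_j\ne0$, and the tickets are then valid. If the vectors $(a_i,b_i)$ span $\Ftwo^{k+h}$, we can choose bits $\gamma_{ij}$ that satisfy \eqref{eq:lock}. These conditions fail with probability at most $(h+1)2^{-k}$. In that case we make the impossible choices arbitrarily.

\begin{lemma}\label{lem:hide}
Suppose an algorithm with $k^2/50$ bits of memory reads the rows $\rho_1,\dots,\rho_r$ of a random instance and then its tickets, and may raise an alarm after any of them. Then its first alarm comes at the ticket with date $e$ with probability at most $2/N$.
\end{lemma}
\begin{proof}
Fix $e$. We change the input distribution in two steps.

First choose uniform $z_1,\dots,z_h\in\Ftwo^k$, and for $j=1,\dots,h$ in turn, replace all bits $b_{ij}$ by $\langle a_i,z_j\rangle$. To analyze the step for $j$, fix everything except the $a_i$, the $b_{ij}$ and $z_j$. Then $\rho_i$ is a fixed function of the sample $(a_i,b_{ij})$, and the tickets are fixed. So Lemma~\ref{lem:raz} applies. After all $h$ replacements,
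\[
\rho_i=\langle a_i,\ v+\Lambda'\phi\rangle,\qquad\text{where }\Lambda'\phi=\Lambda\phi+\sum_jc_j(\phi)z_j .
\]
The tickets satisfy $v=\Lambda'\phi$, since every $c_j$ vanishes on them. The map $\Lambda'$ is uniform, and it is independent of $u$ and of all the $y_j$. So we may choose it directly.

Second, for each active $j$ in turn, make $y_j$ uniform in every ticket. To analyze this step, fix $\Lambda'$, the rows, and the $y_{j'}$ with $j'\ne j$. For the ticket with date $t$, read $k$ samples, take the first sample $a$ with label 1, and put $y_j=(t^{(j)}+\bar e_j)^{-1}a$. The inverse exists because $t\le e$. Samples labeled by $u_j$ give the old distribution of $y_j$, and uniform samples give a uniform $y_j$. If $u_j\ne0$, each ticket fails to be produced with probability $2^{-k}$. So Lemma~\ref{lem:raz} applies again.

Each of these at most $2h$ simulations uses at most $kN$ samples and $O(1)$ extra bits. Including the failure events, the probability that the first alarm comes at date $e$ has changed by $O(hkN(2^{-\kappa k/2}+2^{-k}))$. This is at most $1/N$, since $k\ge h^2$ and $h$ is large.

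The final input consists of the rows and the first $e+1$ tickets of a random stream of $N$ tickets whose distribution does not depend on $e$. On that stream, the events that the first alarm comes at date $e$ are disjoint for different $e$. Their average probability is thus at most $1/N$.
\end{proof}

We now place $D=hk$ locks in one stream. The universe consists of all tickets and all {\em setup items}. A setup item is a slot together with a content for it. The slots are the following.
\begin{itemize}
\item For each $p\in[D]$, one slot holding a pair $(e,u)$, and $r$ slots, the $i$-th holding $(\rho_i,\gamma_{i1},\dots,\gamma_{ih})$.
\item One {\em index} slot, holding an element of $[D]$.
\item $r$ {\em replay} slots, each holding a row.
\end{itemize}
There are $n_0=D(r+1)+r+1$ slots, and every item has $O(hk)$ bits. A multiset of setup items is {\em proper} if it has exactly one item in each slot, each of the $D$ groups is a lock, and the replay slots repeat the rows of the lock named by the index. Validity and the deadline then refer to that lock. A {\em complete stream} is a proper setup in the above order, followed by valid tickets with dates $0,1,\dots,e$, where $e$ is the deadline.

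The last step is an indexing argument over a large alphabet, as in \cite{JW,HTY}.

\begin{lemma}\label{lem:hard}
Suppose that on every complete stream, an algorithm raises its first alarm at the last item with probability at least $2/3$. Then it uses $\Omega(h^2k)$ bits.
\end{lemma}
\begin{proof}
Let it use $S$ bits. Since $k\ge h^2$, we may assume that $S\le k^2/50$. Draw independent random instances $\mathcal I_1,\dots,\mathcal I_D$ and feed their locks to the algorithm. Let $Z$ be its state afterwards, and let $\omega$ be its random string. By independence, $\sum_pI(\mathcal I_p;Z\mid\omega)\le S$. Fix $p$ with $I(\mathcal I_p;Z,\omega)\le S/D$. Continue the stream with the index $p$ and with the rows and tickets of $\mathcal I_p$.

Consider the event that the first alarm in this continuation comes at the last ticket. It is determined by $(Z,\omega,\mathcal I_p)$, and its probability is at least $2/3-D(h+1)2^{-k}\ge0.6$. If $(Z,\omega)$ were independent of $\mathcal I_p$, its probability would be at most $2/N$ by Lemma~\ref{lem:hide}. By data processing for relative entropy,
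\[
S/D\ge I(\mathcal I_p;Z,\omega)\ge0.6\log(N/2)-1=\Omega(h).\qedhere
\]
\end{proof}

\section{Lower bound of tracking in the cash register model}\label{sec:nonlinear}

In this section and the next, $m$ is sufficiently large and $\log^3m\le s\le m^{1/3}$. We first show that Theorem~\ref{thm:main} fails without linearity.

\begin{theorem}\label{thm:nonlinear}
There is a monotone Boolean function $F$ on a universe of size $2^{O(s)}$ that has a one-shot algorithm with $O(s)$ bits in the cash register model, while every algorithm that tracks $F$ uses $\Omega(s\log m)$ bits.
\end{theorem}
\begin{proof}
Take $h=\lfloor\frac12\log m\rfloor$ and $k=\lceil s/h\rceil\ge h^2$. Complete streams have length at most $n_0+N=O(s^2+\sqrt m)\le m$. Define $F(x)=0$ if either
\begin{itemize}
\item $x$ has fewer than $n_0$ setup items, or
\item its setup is proper, all its tickets are valid, and none has the deadline as its date.
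\end{itemize}
Otherwise $F(x)=1$. Removing items preserves $F=0$, so $F$ is monotone. On a complete stream, $F$ first equals 1 at the last item. Lemma~\ref{lem:hard} gives the lower bound.

The one-shot algorithm uses small-bias spaces \cite{NN}. For any length $d$, a seed of $O(\log d)$ bits generates a vector whose inner product with any fixed nonzero vector in $\Ftwo^d$ equals 1 with probability at least $1/3$. A constant number of such inner products form a linear {\em fingerprint}, which separates two given vectors with probability at least $0.99$. The algorithm has three parts, and each accepts the items in any order.

{\em Setup test.} Count the setup items, and answer at once if there are not exactly $n_0$. Otherwise, each slot holds exactly one item if and only if each slot holds an odd number. These parity conditions and the equations \eqref{eq:lock} for all $D$ locks form a fixed affine system over $\Ftwo$ in the coordinates of $x$, because each term of \eqref{eq:lock} depends on a single item. One fingerprint tests this system. For every $p$, keep a fingerprint of the deadline of lock $p$ and a fingerprint of its list of rows, using the same seeds for all $p$. Keep also the fingerprint of the list of replayed rows, and the bitwise sum of the contents of the index slot. We can now test whether the setup is proper, and if it is, we know the fingerprint of its deadline. This takes $O(D+\log m)=O(s)$ bits.

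{\em Ticket test.} Keep a random $\Ftwo$-combination of the replayed rows and a random $\Ftwo$-combination of the ticket vectors, using a fresh coin for each arrival. At the end, evaluate the first on the second. The result is 0 if all tickets are valid, and otherwise it is 1 with probability at least $1/4$. A constant number of repetitions takes $O(hk)=O(s)$ bits.

{\em Date test.} Keep the largest date of any ticket, and compare its fingerprint with that of the deadline. If the setup is proper and all tickets are valid, no date exceeds the deadline. So the deadline occurs as a date if and only if it is the largest date.

Together, the three tests compute $F$ with probability at least $2/3$.
\end{proof}

\section{Lower bounds for functions with linear sketches}\label{sec:linear}

The setup test is already a linear sketch. The ticket test becomes one if we assign the coefficients to the items of the universe, using two independent small-bias vectors with seeds of $O(s)$ bits. It still never rejects when all tickets are valid. After a constant number of repetitions, it rejects with probability at least $0.99$ whenever the setup is proper and some invalid ticket occurs an odd number of times. It remains to replace the date test and to deal with repeated tickets. We do this in two ways.

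\begin{theorem}\label{thm:logs}
There is a monotone Boolean function on a universe of size $2^{O(s)}$ that has a linear sketch of size $O(s)$ and factor 1, while every algorithm that tracks it uses $\Omega(s\log s)$ bits.
\end{theorem}
\begin{proof}
Take $h=\lfloor\frac12\log s\rfloor$ and $k=\lceil s/h\rceil\ge h^2$, and define $F$ as before with these parameters. Let $F'(x)=1$ if $F(x)=1$ or if some date occurs at least twice, counting multiplicity. Otherwise let $F'(x)=0$. This function is monotone and agrees with $F$ on all prefixes of complete streams. So Lemma~\ref{lem:hard} gives the lower bound.

The sketch keeps one counter for each date, which takes $O(N\log m)=O(s)$ bits. The counters reveal any repeated date, as well as the largest date. If no date is repeated, every ticket present occurs once, and the linear ticket test applies.
\end{proof}

\begin{theorem}\label{thm:square}
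For every $\alpha>1$ there is a monotone function with values in $\{1,\alpha,\alpha^2\}$, on a universe of size $2^{O(s)}$, that has a linear sketch of size $O(s)$ and factor $\alpha$, while every algorithm that tracks it within a factor smaller than $\alpha^2$ uses $\Omega(s\log m)$ bits.
\end{theorem}
\begin{proof}
Take $h$, $k$ and $F$ as in Theorem~\ref{thm:nonlinear}. Call $x$ {\em high} if it contains a complete stream, and {\em low} if it is contained in a complete stream with its last item removed. No vector is both, since $F$ is 1 on high vectors and 0 on low vectors. Let $F''$ equal 1 on low vectors, $\alpha^2$ on high vectors, and $\alpha$ elsewhere. This function is monotone. An approximation within a factor smaller than $\alpha^2$ is at most 1 on low vectors and exceeds 1 on high vectors. So Lemma~\ref{lem:hard} gives the lower bound.

The sketch only has to output 1 on low vectors and $\alpha$ on high vectors, since both outputs are acceptable elsewhere. So suppose that $x$ is low or high. The number of setup items decides the matter unless it is $n_0$, in which case the setup is proper. Let $e$ be the deadline, let $\nu_t$ be the number of tickets with date $t$, and let $C=\sum_t\nu_t$. The sketch stores $C$. If $C=0$ then $x$ is low, and if $C>N$ then $x$ is high. Otherwise put $z_t=\nu_t-1$ for $t<C$ and $z_t=\nu_t$ for $t\ge C$. Then $\sum_tz_t=0$, and
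\[
\Delta:=\sum_t\nu_t(\nu_t-1)=\|z\|_2^2+2\sum_{t<C}z_t .
\]

We estimate both terms on the right. Once $C$ is known, any linear sketch of $\nu$ yields the same sketch of $z$. The AMS sketch \cite{AMS} estimates $\|z\|_2^2$ within $1\%$, with probability $0.99$, in $O(\log m)$ bits. For the range sum we use dyadic hashing as in \cite{CM}. For each of the $h+1$ lengths, hash the dyadic intervals of dates pairwise independently into $10^4(h+1)$ buckets, and keep the sum in each bucket. Split $[0,C)$ into dyadic intervals of distinct lengths, and estimate the sum of $z$ on each by the sum in its bucket. The expected total error is at most $10^{-4}\|z\|_1\le10^{-4}\|z\|_2^2$. This takes $O(\log^3m)=O(s)$ bits.

With probability at least $0.98$, we thus know $\|z\|_2^2$ within $1\%$ and $\Delta$ within $0.03\|z\|_2^2$. The sketch declares $x$ high if and only if one of the following holds:
\begin{enumerate}
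\item[(a)] the linear ticket test rejects;
\item[(b)] the estimate of $\Delta$ exceeds $1/8$ of the estimate of $\|z\|_2^2$;
\item[(c)] the date $C-1$ has the same fingerprint as $e$.
\end{enumerate}

If $x$ is low, then all tickets are valid, $\Delta=0$ and $C\le e$. So with probability at least $0.9$, none of the three conditions holds.

If $x$ is high, then $\nu_t\ge1$ for all $t\le e$, and so $C>e$. If $\nu_t=1$ for some $t>e$, then an invalid ticket occurs exactly once, and (a) holds with probability at least $0.99$. Assume there is no such $t$. If $z=0$, then $C=e+1$ and (c) holds. If $z\ne0$, then every $t$ with $z_t>0$ has $\nu_t\ge2$, and hence $\nu_t(\nu_t-1)\ge z_t^2/2$. The negative entries of $z$ all equal $-1$, and their number is $\sum_{z_t>0}z_t$. Therefore
\[
\Delta\ge\frac12\sum_{z_t>0}z_t^2\ge\frac14\|z\|_2^2,
\]
and (b) holds with probability at least $0.98$.
\end{proof}

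\paragraph{Remarks}
Theorems~\ref{thm:main} and~\ref{thm:logs} differ by the factor $\log^3(2+\log m/\log s)$, and we do not know whether it can be removed. In our lower bounds an item fits in the memory of the one-shot algorithm, but the universe is superpolynomial in $m$. We leave open whether the same separations hold for a universe of polynomial size.

\appendix
\section{Proof of Lemma~\ref{lem:raz}}\label{app}

Raz \cite[Theorem 1]{Raz} proves the following in the non-uniform model of branching programs. For every $c<1/20$ there is $\kappa>0$ such that an algorithm with $ck^2$ bits of memory, which reads at most $2^{\kappa k}$ samples $(a,\langle a,u\rangle)$, outputs the uniformly random secret $u\in\Ftwo^k$ with probability $O(2^{-\kappa k})$. We take $c=1/25$.

Fix the random bits of the distinguisher. Consider the hybrid in which the first $j$ samples are labeled by $u$ and the rest are uniform. Let $Z$ be the state after $j$ samples. By Raz's theorem, $\Ex_Z\max_{u'}\Pr(u=u'\mid Z)=O(2^{-\kappa k})$. For a fresh uniform $a$, Parseval's identity gives
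\[
\Ex_{Z,a}\Big(\Ex\big[(-1)^{\langle a,u\rangle}\mid Z,a\big]\Big)^2=\Ex_Z\sum_{u'}\Pr(u=u'\mid Z)^2=O(2^{-\kappa k}).
\]
By the Cauchy--Schwarz inequality, $(Z,a,\langle a,u\rangle)$ is within statistical distance $O(2^{-\kappa k/2})$ of $(Z,a,b)$, where $b$ is an independent fair bit. So the acceptance probabilities in hybrids $j$ and $j+1$ differ by $O(2^{-\kappa k/2})$. Summing over $j<T$ proves the lemma. \qed

\end{document}
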